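# Distributed k-Center with Outliers: Ratio 2+γ with Communication Independent of the Data Size, and the Rounds It Takes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-center with $z$ outliers when $n$ points of a metric space are split among $m$ machines and $(1+\epsilon)z$ points may be discarded. Huang et al. (2023) obtained ratio $14(1+\epsilon)$ with communication $O(m^3k\log(mk)/\epsilon^2)$, independent of $n$, $z$ and the aspect ratio. We lower the ratio to $2+\gamma$ for every $\gamma>0$. For fixed $\epsilon$ and $\gamma$, the communication falls to $O(mk\log m+k\log k)$ and the local running time falls by a factor of $m^3$. No ratio below 2 is possible with communication independent of $n$.

We also determine how much interaction this takes. With communication independent of $n$, any ratio below 3 requires $\min\{k,m-1\}$ exchanges with the coordinator, and two more suffice for ratio $2+\gamma$. With a smaller number $R$ of exchanges, ratio $2+\gamma$ costs an additional $O(Rk(n/z)^{1/R})$ words. For constant $R$ this term is optimal up to the word length. The lower bounds hold for arbitrary randomized protocols.

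## 1. Introduction

A single noisy point can determine the $k$-center objective. The $(k,z)$-center problem therefore allows $z$ points to be left uncovered. Charikar et al. (2001) introduced it and gave a 3-approximation. Chakrabarty et al. (2016) improved the ratio to 2, which is optimal unless P = NP.

The known ratios are much larger when the data are distributed and communication is limited. Malkomes et al. (2015) obtained ratio $13+\epsilon$ with communication $O(m(k+z))$. Guha et al. (2017) removed the linear dependence on $z$ by discarding $(2+\epsilon)z$ points. Li and Guo (2018) reduced this to $(1+\epsilon)z$ points, with ratio $24(1+\epsilon)$ and communication depending on the aspect ratio $\Delta$. They also showed that discarding only $z$ points requires $\Omega(z)$ bits.

The closest work to ours is that of Huang et al. (2023). Their main theorem is a 4-round $(14(1+\epsilon),1+\epsilon)$-approximation with communication $O(m^3k\log(mk)/\epsilon^2)$. Its running time on a machine with $n_i$ points is $O(n_im^3k\log(mk)/\epsilon^2)$. To our knowledge, this is the best published ratio in general metrics with communication independent of $n$, $z$ and $\Delta$.

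Smaller ratios are known with more resources. Coresets give ratio $3+\gamma$, but their size grows with $z$ and exponentially with the doubling dimension (Ceccarello et al., 2019; de Berg et al., 2023). Uniform sampling uses about $kn\log n/(\epsilon^2z)$ points (Charikar et al., 2003). Without outliers, ratio $2+\gamma$ is known in the massively parallel model, whose resources grow polynomially with $n$ (Haqi & Zarrabi-Zadeh, 2023). On the negative side, Chiplunkar et al. (2020) proved a lower bound of 4 for a restricted class of algorithms in which each machine sends a subset of its points once.

### 1.1. Our Contribution

An *exchange* consists of messages from the coordinator followed by simultaneous replies from the machines. The four rounds of Huang et al. are two exchanges. Let $\epsilon,\gamma\in(0,1]$, and put
$$\mu=\min\{k,m-1\},\qquad \Phi=\frac{mk\log m}{\epsilon}+\frac{mk}{\gamma\epsilon^2}.$$
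All algorithms open at most $k$ centers, allow any partition of the data, and succeed with probability at least $0.9$.

**Theorem 1.1.** *Distributed $(k,z)$-center has a $(2+\gamma,1+\epsilon)$-approximation algorithm with either of the following bounds:*

*(a) $\mu+\lceil\log_2k\rceil+3$ exchanges and communication $O\big(\Phi+\frac{k\log k}{\gamma\epsilon^2}\big)$;*

*(b) $\mu+2$ exchanges and communication $O\big(\Phi+\frac{k^2}{\gamma\epsilon^3}\log\frac2{\epsilon\gamma}\big)$.*

*Machine $i$ runs in time $O\big(\frac{n_ik}{\epsilon^2}(\frac1\gamma+\log\frac{mk}\epsilon)\big)$, and the coordinator runs in polynomial time.*

The same ratio is available with fewer exchanges.

**Theorem 1.2.** *For $1\le R\le\mu+1$, there is a $(2+\gamma,1+\epsilon)$-approximation algorithm with $R$ exchanges, the running times of Theorem 1.1, and communication*
$$O\Big(\Phi+\frac{k(n/z)^{1/R}}{\gamma\epsilon^2}\Big(R+\frac1\epsilon\log\frac2{\epsilon\gamma}\Big)\Big).$$

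Take $R=2$ and fix $\epsilon,\gamma$. Whenever $n/z\le m^6$, this improves the ratio, communication and local time of Huang et al. within their four rounds. For unbounded $n/z$, additional exchanges are necessary.

**Theorem 1.3.** *There is a constant $c_0$ for which the following hold, even with unlimited computation in a publicly known metric space with $O(\log n)$-bit points.*

*(a) Let $\alpha<3$, $1\le R<\mu$, $(n/z)^{1/R}\ge c_0R^6$ and $z\ge k(n/z)^4$. Every $(\alpha,2)$-approximation algorithm with $R$ exchanges needs $\Omega(k(n/z)^{1/R}/R^7)$ bits.*

*(b) Let $\alpha<2$ and $n\ge c_0kz$. Every $(\alpha,2)$-approximation algorithm needs $\Omega(n/z)$ bits, whatever the number of exchanges.*

The constant 3 in part (a) cannot be raised, although our algorithm showing this is exponential in $m$, $k$ and $1/\epsilon$.

**Theorem 1.4.** *There is a $(3+\gamma,1+\epsilon)$-approximation algorithm with two exchanges and communication $2^{O(m^2k^2/\epsilon)}/\gamma$.*

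Thus, with communication independent of $n$, $z$ and $\Delta$, the infimum of the achievable ratios is **3 for $2\le R<\mu$** and **2 for $R\ge\mu+2$**.

*Table 1. Results with $(1+\epsilon)z$ outliers. Costs are asymptotic, for fixed $\epsilon$ and $\gamma$.*

| Ratio | Exchanges | Communication | Local time | Reference |
|---|---|---|---|---|
| $24(1+\epsilon)$ | 2 | $mk+m\log\Delta$ | $n_i^2\log\Delta$ | Li & Guo (2018) |
| $14(1+\epsilon)$ | 2 | $m^3k\log(mk)$ | $n_im^3k\log(mk)$ | Huang et al. (2023) |
| $2+\gamma$ | $\mu+\lceil\log_2k\rceil+3$ | $mk\log m+k\log k$ | $n_ik\log(mk)$ | Theorem 1.1(a) |
| $2+\gamma$ | $\mu+2$ | $mk\log m+k^2$ | $n_ik\log(mk)$ | Theorem 1.1(b) |
| $2+\gamma$ | $R\le\mu+1$ | $mk\log m+Rk(n/z)^{1/R}$ | $n_ik\log(mk)$ | Theorem 1.2 |

## 2. Preliminaries

The input is a multiset $P$ of $n$ points with metric $d$. Machine $i\in[m]$ holds $P_i$, of size $n_i$. We assume $m\ge2$, $z\ge1$ and $n>(1+\epsilon)z$. Write $d(p,C)=\min_{c\in C}d(p,c)$, with $d(p,\emptyset)=\infty$, and $B_Q(p,r)=\{q\in Q:d(p,q)\le r\}$. Ties are broken by a fixed order.

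A solution is a set $C\subseteq P$ of at most $k$ centers. Fix an optimal solution with radius $L^*$, a set $Z^*$ of $z$ outliers, and clusters $D_1^*,\dots,D_k^*$ partitioning the inliers $P\setminus Z^*$. We often use the following fact. If $r\ge2L^*$, every inlier covers its whole cluster at radius $r$, so inliers at pairwise distance greater than $r$ lie in distinct clusters.

A solution is $(\alpha,\beta)$-approximate if at most $\beta z$ points are farther than $\alpha L^*$ from it. It is *feasible at radius $r$* if at most $(1+\epsilon)z$ points are farther than $r$ from it.

**Computation Model.** We use the coordinator model of Li and Guo (2018). All parties know $n,m,k,z,\epsilon,\gamma$, and the coordinator outputs the centers. A word holds a point, a distance or an $O(\log n)$-bit integer, and a distance is evaluated in unit time. An execution *succeeds* if its output and its total communication both meet the stated bounds.

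## 3. Algorithm with Ratio 2+γ and Communication Independent of the Data Size

The algorithms of Li and Guo and of Huang et al. move points to representatives and then cluster the representatives, so two errors add up. We use representatives only to locate the radius and to obtain a fallback solution. The final centers are chosen by filtering and pivoting, which measure coverage on the original points. The proofs for this section are in Appendix A.

The radius is located in one exchange. Step 1 below is the randomized greedy method of Ding et al. (2019). Step 2 adapts the aggregation of Li and Guo (2018) by fixing the size of each group instead of its radius.

**Algorithm 1: Summary, on machine $i$**

1. Set $V=P_i$ and $Q=\emptyset$. If $n_i>2z$, do the following.
   - Repeat $O(k+\log m)$ times: add to $Q$ a uniform point among the $2z$ points of $P_i$ farthest from $Q$.
   - Let $V$ be the $2z$ points farthest from $Q$. Group $P_i\setminus V$ by nearest center in $Q$.
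2. While $V\ne\emptyset$, do the following.
   - Set $\theta=\frac\epsilon6\max\{|V|,z/m\}$ and $a=\min\{|V|,\lceil\theta/k\rceil\}$.
   - Draw $O(\epsilon^{-1}\log(mk/\epsilon))$ uniform points of $V$. Take as center the one whose $a$-th nearest point in $V$ is closest.
   - Remove its $a$ nearest points from $V$ as a group.
3. Send the center, size and radius of every group.

**Lemma 3.1.** *Algorithm 1 uses $O(mk\log m/\epsilon)$ words in total and local time $O(n_ik\log(mk/\epsilon)/\epsilon^2)$. From its messages, the coordinator computes in polynomial time a number $\lambda$ and a solution $C_0$ feasible at radius $\lambda$. With probability at least $0.98$, $\lambda\le14L^*$.*

The *guesses* are the $O(1/\gamma)$ numbers $\lambda(1+\gamma/2)^{-j}$ for integers $0\le j\le\log_{1+\gamma/2}7$. If $\lambda\le2L^*$, then $C_0$ is already good enough. If $2L^*<\lambda\le14L^*$, then some guess lies in $[2L^*,(2+\gamma)L^*]$, and we call it *good*.

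Filtering takes centers from a sample so sparse that it probably contains no outlier. These centers can be chosen in any order, so we choose them machine by machine. The bound on the uncovered points follows the sampling argument of Karger et al. (1995).

**Algorithm 2: Filter$(r)$**

1. Mark each point independently with probability $1/(100z)$. Set $G=\emptyset$.
2. For $i=1,\dots,m$: while $P_i$ has a marked point farther than $r$ from $G$, add the farthest such point to $G$. Abandon as soon as $|G|>k$.
3. Return $G$. This defines $U=\{p\in P:d(p,G)>r\}$.

**Lemma 3.2.**

*(a) Filter can be run in $\mu+1$ exchanges, with $O(mk)$ words and local time $O(n_ik)$. Its first exchange does not depend on $r$.*

*(b) For every $r$, $\mathbb E[|U|\cdot\mathbf 1_{\text{not abandoned}}]\le100(k+1)z$.*

*(c) With probability at least $0.99$, no outlier is marked. In that case, if $r\ge2L^*$, Filter is not abandoned and $U$ meets at most $k-|G|$ optimal clusters.*

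On $U$ we run the Pivot process of Ailon et al. (2008). Give each point an independent exponential clock of rate 1. Initially all points are *alive*. When the clock of an alive point $u$ rings, $u$ becomes a *pivot*. The alive points within distance $r$ of $u$, including $u$, form its *cell* and are removed. Let $U(t)$ be the alive set at time $t$, and put
$$T=\frac{8k}{\epsilon z},\qquad K=\lfloor17k/\epsilon\rfloor.$$
The process stops at time $T$. For a set $J$ of pivots, $\operatorname{loss}(J)$ is the number of points of $U$ outside the cells of $J$.

An outlier may now become a pivot and capture many inliers. However, $u$ captures $v$ at the same rate as $v$ captures $u$. The cells of outlier pivots therefore hold at most $z$ points in expectation.

**Lemma 3.3.**

*(a) For every $r$ and $0<t\le T$, $\mathbb E[|U(t)|\cdot\mathbf 1_{\text{at most }K\text{ pivots by time }t}]\le(K+1)/t$.*

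*(b) Suppose $r\ge2L^*$ and $U$ meets at most $k-|G|$ optimal clusters. With probability at least $\epsilon/8$, there are at most $K$ pivots, and some set $J$ of at most $k-|G|$ pivots has $\operatorname{loss}(J)\le(1+\epsilon/2)z$.*

We simulate the process in geometrically growing batches, as is usual for parallel greedy independent sets (Blelloch et al., 2012). The parameters are the number $b$ of batches, with $1\le b\le k+1$, and a growth factor $\rho\ge1$. Let $\kappa$ be a sufficiently large constant times $k\epsilon^{-2}\log\frac2{\epsilon\gamma}$.

**Algorithm 3: Pivot$(r,G,b,\rho)$**

1. Set $t_0=0$ and $t_j=T\rho^{j-b}$ for $j\in[b]$.
2. In exchange $j=1,\dots,b$, do the following.
   - If $j=1$, send $G$ and $r$, and let each machine find its part of $U$. If $j>1$, send the previous batch of pivots in order, and let each machine remove and count its part of their cells.
   - Each alive point is sent independently with probability $1-e^{-(t_j-t_{j-1})}$.
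   - The coordinator scans these points in random order. A point becomes a pivot if it is farther than $r$ from all earlier pivots. Abandon if there are more than $K$ pivots.
3. Count the last batch of cells and the surviving points in one of two ways.
   - *Exact counting:* use one more exchange.
   - *Sampled counting:* in exchange $b$, the machines also send an independent sample $W$ of $U(t_{b-1})$ at rate $p=\min\{1,\kappa/z\}$. Each point of $W$ counts as $1/p$ points.
4. Let $J$ consist of the $k-|G|$ pivots with the largest counted cells, or all pivots if there are fewer. *Accept* $G\cup J$ if the counted loss of $J$ is at most $(1+3\epsilon/4)z$.

**Lemma 3.4.** *Fix $r$ and $G$, and let $\sigma=|U|/(z\rho^b)$.*

*(a) A run of Algorithm 3 takes local time $O(n_ik/\epsilon)$. Its expected communication is $O\big(\frac k\epsilon(m+(b+\sigma)\rho)\big)$, plus $O((1+\sigma)\rho\kappa)$ for sampled counting.*

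*(b) Among $O(1/(\epsilon\gamma))$ runs, the following holds with probability at least $0.99$. Every accepted solution is feasible at the radius of its run, and every run satisfying the conclusion of Lemma 3.3(b) accepts.*

**Algorithm 4: Distributed $(k,z)$-center**

1. Run Algorithm 1 and, for each guess, an independent copy of Filter. They share the first exchange, since the number of guesses is known in advance.
2. For each guess that is not abandoned, perform $\lceil40/\epsilon\rceil$ independent runs of Algorithm 3. All runs proceed in parallel.
3. Return an accepted solution with the smallest guess, or $C_0$ if there is none.

Theorem 1.1(a) uses $\rho=2$, $b=\lceil\log_2k\rceil+1$ and exact counting. Theorem 1.1(b) uses $\rho=k$, $b=1$ and sampled counting.

## 4. Algorithms with Fewer Exchanges

For Theorem 1.2 we omit filtering. We run Algorithm 4 with $G=\emptyset$, $b=R$, $\rho=(n/z)^{1/R}$ and sampled counting.

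For Theorem 1.4 we first collect a small set that represents almost every inlier by another inlier.

**Lemma 4.1.** *In one exchange the coordinator can collect a set $Q\subseteq P$ for which the following holds with probability at least $0.96$. We have $|Q|=O(m^2k^2/\epsilon)$, and all but $\epsilon z$ inliers are within $2L^*$ of an inlier in $Q$.*

In the second exchange, the machines classify their points by which members of $Q$ are nearby. One point from each class is enough to supply a substitute for every optimal center. The proofs are in Appendix B.

## 5. Lower Bounds

The hard instance hides a path in a tree. Each step of the path is secret-shared (Shamir, 1979), so that one machine knows nothing about it and any two machines determine it. The proofs for this section are in Appendix C.

Let $h=R+2$, and let $N>h$ be prime. In the **path problem of depth $s$**, the tree nodes are the strings over $\mathbb F_N$ of length at most $s$. Draw independent uniform affine maps $f_0,\dots,f_s:\mathbb F_N\to\mathbb F_N$. Let $v_0$ be the root, and obtain $v_{j+1}$ by appending $f_j(0)$ to $v_j$.

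Machine $i\in[h]$ receives a label $X_i(v)\in\mathbb F_N$ for every node $v$. On the path, $X_i(v_j)=f_j(i)$. All other labels are independent and uniform. The machines speak simultaneously in each exchange and see all earlier messages. The coordinator must list at most $h$ pairs, one of which is $(i,f_s(i))$ for some $i\in[h]$.

The next lemma uses round elimination (Miltersen et al., 1998). Assadi and Khanna (2018) gave a related multi-party lower bound for maximum coverage.

**Lemma 5.1.** *A protocol with $R$ exchanges and $\ell$-bit messages solves the path problem of depth $R$ with probability at most $h/N+R\sqrt{h\ell/N}$.*

The factor $k$ comes from an information-theoretic direct sum (Chakrabarti et al., 2001) and message compression (Harsha et al., 2007).

**Lemma 5.2.** *Let $N\ge c_1R^6$ for a sufficiently large constant $c_1$. Consider a deterministic protocol on $g$ independent path problems of depth $R$, with $R$ exchanges and messages of at most $c$ bits. If it solves an expected fraction of at least $2/3$ of them, then $c=\Omega(gN/R^6)$.*

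We encode one path problem in the following fixed bipartite graph.

- A *client* is a triple $(i,y,a)$, where $i\in[h]$, $y\in\mathbb F_N^R$ is a leaf, and $a=(a_0,\dots,a_R)\in\mathbb F_N^{R+1}$.
- A *hub* is a sequence $(e_0,\dots,e_j)$ of affine maps, where $0\le j\le R$.
- They are adjacent if $a_t=e_t(i)$ for all $t\le j$, $y_{t+1}=e_t(0)$ for all $t<j$, and either $j=R$ or $y_{j+1}\ne e_j(0)$.

Distances are shortest-path distances, capped at 3. For each leaf $y$, machine $i$ holds the *input client* $(i,y,a)$, where $a$ lists its labels from the root to $y$.

**Lemma 5.3.** *Some $R+1$ hubs cover all input clients at radius 1. Conversely, suppose a set $C$ of hubs and input clients covers them at radius 2. Then $|C|\ge R+1$, and if $|C|=R+1$, a correct answer to the path problem can be read from $C$ alone.*

Theorem 1.3(a) uses $\lfloor k/(R+1)\rfloor$ copies of this graph. Every hub is included in the input, so the hubs reveal nothing, and the outlier budget pays for all of them.

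## 6. Conclusion

Communication independent of $n$, $z$ and $\Delta$ suffices to come arbitrarily close to the sequential ratio 2, with local time linear in $n_i$. The number of exchanges this requires is between $\mu$ and $\mu+2$. We leave open this additive gap and the best dependence on $\epsilon$ and $\gamma$.

## References

Ailon, N., Charikar, M., and Newman, A. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

Assadi, S. and Khanna, S. Tight bounds on the round complexity of the distributed maximum coverage problem. *SODA*, 2018.

Blelloch, G., Fineman, J., and Shun, J. Greedy sequential maximal independent set and matching are parallel on average. *SPAA*, 2012.

Ceccarello, M., Pietracaprina, A., and Pucci, G. Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *PVLDB*, 2019.

Chakrabarti, A., Shi, Y., Wirth, A., and Yao, A. Informational complexity and the direct sum problem for simultaneous message complexity. *FOCS*, 2001.

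Chakrabarty, D., Goyal, P., and Krishnaswamy, R. The non-uniform k-center problem. *ICALP*, 2016.

Charikar, M., Khuller, S., Mount, D., and Narasimhan, G. Algorithms for facility location problems with outliers. *SODA*, 2001.

Charikar, M., O'Callaghan, L., and Panigrahy, R. Better streaming algorithms for clustering problems. *STOC*, 2003.

Chiplunkar, A., Kale, S., and Natarajan Ramamoorthy, S. How to solve fair k-center in massive data models. *ICML*, 2020.

de Berg, M., Biabani, L., and Monemizadeh, M. k-Center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.

Ding, H., Yu, H., and Wang, Z. Greedy strategy works for k-center clustering with outliers and coreset construction. *ESA*, 2019.

Gonzalez, T. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 1985.

Guha, S., Li, Y., and Zhang, Q. Distributed partial clustering. *SPAA*, 2017.

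Haqi, A. and Zarrabi-Zadeh, H. Almost optimal massively parallel algorithms for k-center clustering and diversity maximization. *SPAA*, 2023.

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *CCC*, 2007.

Huang, J., Feng, Q., Huang, Z., Xu, J., and Wang, J. Fast algorithms for distributed k-clustering with outliers. *ICML*, 2023.

Kalyanasundaram, B. and Schnitger, G. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

Karger, D., Klein, P., and Tarjan, R. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 1995.

Li, S. and Guo, X. Distributed k-clustering for data with heavy noise. *NeurIPS*, 2018. arXiv:1810.07852.

Malkomes, G., Kusner, M., Chen, W., Weinberger, K., and Moseley, B. Fast distributed k-center clustering with outliers on massive data. *NeurIPS*, 2015.

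Miltersen, P., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.

Shamir, A. How to share a secret. *Commun. ACM*, 1979.

## A. Proofs for Section 3

**Proof of Lemma 3.1.** Consider step 1. While at least $2z$ points of $P_i$ are farther than $2L^*$ from $Q$, the next point is, with probability at least $1/2$, an inlier of a cluster not yet met by $Q$. This happens at most $k$ times. By a Chernoff bound, with probability at least $1-1/(100m)$, fewer than $2z$ such points remain at the end. All groups of step 1 then have radius at most $2L^*$.

Step 2 starts with $|V|\le2z$. Each iteration empties $V$ or removes at least $\frac\epsilon{6k}\max\{|V|,z/m\}$ points. Hence there are $O(k\log m/\epsilon)$ iterations, and the sizes of $V$ sum to $O(n_ik/\epsilon)$. With linear-time selection, this gives the communication and time bounds.

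Suppose $V$ contains more than $2\theta$ inliers. Clusters with fewer than $\theta/k$ points in $V$ account for at most $\theta$ of them. So more than $\theta\ge\epsilon|V|/6$ points lie in clusters with at least $a$ points in $V$. Drawing any of them yields a group of radius at most $2L^*$. With probability at least $0.99$, this occurs in every such iteration on every machine.

Let $I_i$ be the number of inliers in $V$ when this number is first at most $2\theta$, and let $z_i=|Z^*\cap P_i|$. Then $I_i\le\frac\epsilon3\max\{I_i+z_i,z/m\}$, so $I_i\le\epsilon z_i/2+\epsilon z/(3m)$. Thus, with probability at least $0.98$, groups of radius greater than $2L^*$ contain at most $\sum_iI_i\le\epsilon z$ inliers.

The coordinator tries every $x$ that is zero or a group radius. It drops the groups of radius greater than $x$, containing $n'$ points in total, and moves every other point to its group center. If $n'\le(1+\epsilon)z$, it runs the polynomial-time 2-approximation of Chakrabarty et al. (2016) on the moved points, with $k$ centers and $\lfloor(1+\epsilon)z\rfloor-n'$ outliers. If the resulting radius is $r_x$, the solution is feasible at radius $x+r_x$. Let $\lambda$ be the least such value and $C_0$ its solution.

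Take the largest $x\le2L^*$. On the event above, the union of $Z^*$ and the dropped points has size at most $(1+\epsilon)z$. The moved points of each optimal cluster are pairwise within $6L^*$. Hence $r_x\le12L^*$ and $\lambda\le14L^*$. ∎

**Proof of Lemma 3.2.** (a) Note that $\mu+1=\min\{k+1,m\}$. If $m\le k+1$, machine $i$ receives $G$ and extends it in exchange $i$. Machine 1 does not need $r$. It sends up to $k+1$ initial points of the farthest-first ordering (Gonzalez, 1985) of its marked points, and the coordinator later takes the prefix determined by $r$.

If $m>k+1$, then in each exchange every machine proposes its marked point farthest from $G$, provided the distance exceeds $r$. The coordinator adds the proposal of the lowest-numbered machine and announces it in the next exchange. This reproduces Filter, which ends or is abandoned within $k+1$ exchanges. Initially $G=\emptyset$, so the first proposals do not depend on $r$.

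Both versions send $O(mk)$ words. Maintaining distances to $G$ takes time $O(n_ik)$.

(b) Reveal the marks lazily. While processing machine $i$, take the unrevealed point of $P_i$ farthest from $G$, provided its distance exceeds $r$. Reveal its mark, and add it to $G$ if it is marked. This produces the same $G$ as Filter.

Each reveal is a fresh trial with success probability $1/(100z)$, and the process stops by the $(k+1)$-st success. The expected number of reveals is therefore at most $100(k+1)z$. If Filter is not abandoned, every point of $U$ has been revealed.

(c) The probability follows from a union bound over $Z^*$. If no outlier is marked and $r\ge2L^*$, the points of $G$ are inliers from distinct clusters, and each covers its whole cluster. ∎

**Proof of Lemma 3.3.** Each alive point becomes a pivot at rate 1. Let $V_u$ be the alive set just before $u$ becomes a pivot. For any nonnegative function $\varphi$ and stopping time $\tau\le T$, the compensation formula for a finite Markov chain gives
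$$\mathbb E\sum_{\text{pivots }u\text{ by time }\tau}\varphi(u,V_u)=\mathbb E\int_0^\tau\sum_{u\in U(s)}\varphi(u,U(s))\,ds.\tag{1}$$

(a) Take $\varphi=1$, and let $\tau$ be the minimum of $t$ and the time of pivot $K+1$. The left side of (1) is at most $K+1$. If there are at most $K$ pivots by time $t$, the integral is at least $t|U(t)|$, since $U(s)$ only shrinks.

(b) Let $J$ be the set of inlier pivots. They lie in distinct clusters, so $|J|\le k-|G|$. Taking $\varphi=\mathbf 1_{u\notin Z^*}$ and $\tau=T$ in (1) gives
$$\mathbb E|U(T)\setminus Z^*|\le k/T=\epsilon z/8.$$

Next consider
$$\varphi_1(u,V)=\mathbf 1_{u\in Z^*}|B_V(u,r)|,\qquad \varphi_2(u,V)=|B_V(u,r)\cap Z^*|.$$
By symmetry of $d$, these have the same sum over $u\in V$. By (1), the expected total size of the cells of outlier pivots equals the expected number of removed outliers. Adding the surviving outliers and inliers, we obtain
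$$\mathbb E\operatorname{loss}(J)=|U\cap Z^*|+\mathbb E|U(T)\setminus Z^*|\le(1+\epsilon/8)z.$$
By Markov's inequality, $\operatorname{loss}(J)\le(1+\epsilon/2)z$ with probability at least $1-\frac{1+\epsilon/8}{1+\epsilon/2}\ge\epsilon/4$.

The number of outliers whose clocks ring by time $T$ is binomial, with mean and variance at most $zT=8k/\epsilon$. By Chebyshev's inequality, it exceeds $16k/\epsilon$ with probability at most $\epsilon/8$. Otherwise there are at most $\lfloor k+16k/\epsilon\rfloor\le K$ pivots. Both conclusions therefore hold with probability at least $\epsilon/8$. ∎

**Proof of Lemma 3.4.** By memorylessness, the clocks of points in $U(t_{j-1})$ ring during $(t_{j-1},t_j]$ independently, with the probability used in step 2, and in uniformly random order. So Algorithm 3 simulates the process exactly until it is abandoned.

(a) At most $K$ pivots are broadcast. As $b\le k+1$, broadcasts and counts cost $O(mK)$ words, and the local time is $O(n_iK)$.

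The first batch has expected size at most $t_1|U|=8\sigma\rho k/\epsilon$. Batch $j\ge2$ is sent only if there are at most $K$ pivots by time $t_{j-1}$. By Lemma 3.3(a), its expected size is at most $t_j(K+1)/t_{j-1}=\rho(K+1)$.

In the same way, if $b\ge2$, then $\mathbb E|W|\le\frac\kappa z\cdot\frac{(K+1)\rho}T=O(\rho\kappa)$. If $b=1$, then $\mathbb E|W|\le\kappa|U|/z=\sigma\rho\kappa$. These bounds hold for every guess, including those below $2L^*$.

(b) The set $G\cup J$ leaves at most $\operatorname{loss}(J)$ points uncovered at radius $r$, and step 4 minimizes the counted loss. This proves the claim for exact counting and for $p=1$.

Otherwise, condition on the pivot process of a run that is not abandoned. For a fixed $J$, the counted loss multiplied by $p$ is a sum of independent $[0,1]$ variables with mean $p\operatorname{loss}(J)$. Here each exactly counted point contributes the constant $p$. Since $pz=\kappa$, Chernoff bounds give probability $e^{-\Omega(\epsilon^2\kappa)}$ for each of two errors:

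- $\operatorname{loss}(J)>(1+\epsilon)z$, but the counted loss is at most $(1+3\epsilon/4)z$;
- $\operatorname{loss}(J)\le(1+\epsilon/2)z$, but the counted loss exceeds $(1+3\epsilon/4)z$.

Each run has at most $(17e/\epsilon)^k$ sets $J$ of size at most $k$. The choice of $\kappa$ allows a union bound over all sets and runs. ∎

**Proof of Theorem 1.1.** Assume the events of Lemmas 3.1 and 3.4(b). The output is then feasible at radius $\lambda$, which suffices if $\lambda\le2L^*$.

Otherwise, fix a good guess. The guesses are independent of the marks and clocks. By Lemma 3.2(c), the hypotheses of Lemma 3.3(b) hold with probability at least $0.99$. The probability that no run for this guess then satisfies its conclusion is at most $(1-\epsilon/8)^{40/\epsilon}<0.01$. If one does, the output is feasible at radius $(2+\gamma)L^*$.

Both parameter choices have $\rho^b\ge k$. Lemma 3.2(b) therefore gives $\mathbb E[\sigma\cdot\mathbf 1_{\text{Filter not abandoned}}]=O(1)$ for every guess. Sum Lemma 3.4(a) over the $O(1/(\epsilon\gamma))$ runs, and add the costs of Algorithms 1 and 2. This gives the stated running times, and the stated communication in expectation. The communication exceeds 100 times its expectation with probability at most $0.01$. The total failure probability is at most $0.06$.

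Filtering takes $\mu+1$ exchanges. Pivoting takes $\lceil\log_2k\rceil+2$ more in (a), and one more in (b). ∎

## B. Proofs for Section 4

**Proof of Theorem 1.2.** With $G=\emptyset$ we have $U=P$, so the samples sent in the first exchange of Algorithm 3 do not depend on $r$. They are sent together with the summaries of Algorithm 1. The guesses are announced in the second exchange, if there is one. Hence $R$ exchanges are used.

The hypotheses of Lemma 3.3(b) hold for a good guess, and correctness follows as for Theorem 1.1. Since $\sigma=1$, summing Lemma 3.4(a) over the runs and applying Markov's inequality gives the bounds. ∎

**Proof of Lemma 4.1.** Mark points as in Filter. Machine $i$ sends the set $G_i$ of up to $k$ initial points in the farthest-first ordering of its marked points. Let $M=10^4m(k+1)z$. The machine also sends each of its $\min\{M,n_i\}$ points farthest from $G_i$ independently with probability $p=\min\{1,100k/(\epsilon z)\}$. Let $Q$ be the set of all points sent. By Markov's inequality, $|Q|=O(m^2k^2/\epsilon)$ with probability at least $0.99$.

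Let $F_i$ be the set of points of $P_i$ farther than $2L^*$ from $G_i$. If no outlier is marked, $G_i$ consists of inliers and contains the output of Filter$(2L^*)$ on $P_i$ alone. Apply Lemma 3.2(b,c) to each machine and use Markov's inequality. With probability at least $0.98$, no outlier is marked and $|F_i|\le M$ for all $i$.

In that case every point of $F=\bigcup_iF_i$ is eligible for sampling. A cluster with $x$ points in $F$ contributes in expectation at most $x(1-p)^x\le\epsilon z/(100k)$ points that have no inlier of $Q$ within $2L^*$. Sum over the clusters and apply Markov's inequality once more. ∎

**Proof of Theorem 1.4.** In the first exchange, run Algorithm 1 and collect $Q$. Form the guesses with $2\gamma/3$ in place of $\gamma$. In the second exchange, broadcast $Q$ and the guesses. For every guess $r$ and every $S\subseteq Q$, each machine sends:

- the number of its points $p$ with $B_Q(p,r)=S$;
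- one *candidate* $c$ with $B_Q(c,r/2)=S$, if it has one.

This takes $2^{O(|Q|)}m/\gamma$ words.

Call a set $C$ of at most $k$ candidates *certified for $r$* if all but $(1+\epsilon)z$ points $p$ have some $q\in B_Q(p,r)$ with $d(q,C)\le r/2$. The coordinator can test this from the counts, and a certified set is feasible at radius $3r/2$. Among $C_0$ and the certified sets, it returns the one with the smallest guaranteed radius.

Assume the events of Lemmas 3.1 and 4.1. If $\lambda\le2L^*$, we are done. Otherwise let $r$ be a good guess. For each optimal center $c_j^*$, some candidate $c_j$ has
$$B_Q(c_j,r/2)=B_Q(c_j^*,r/2)\supseteq Q\cap D_j^*.$$
By Lemma 4.1, these candidates form a certified set, and $3r/2\le(3+\gamma)L^*$. ∎

## C. Proofs for Section 5

**Proof of Lemma 5.1.** By averaging, we may fix all coins. We turn a protocol for depth $s$ into one for depth $s-1$ with one exchange fewer, losing at most $\sqrt{h\ell/N}$ in success probability.

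Write $f=f_0$. Let $Y_{i,a}$ be machine $i$'s labeling of the subtree at child $a$ of the root, and let $Y_i=Y_{i,f(0)}$. Then $Y=(Y_1,\dots,Y_h)$ is an instance of depth $s-1$, independent of $f$.

The pair $(f(0),f(i))$ is uniform and determines $f$. By induction on the depth, each single labeling $X_i$ is uniform and independent of $f(0)$. The first message $M_i$ is a function of $X_i$, so
$$I(M_i;Y_i\mid f)=\frac1N\sum_aI(M_i;Y_{i,a}\mid f(i))\le\frac\ell N.$$
The inequality uses the independence of the $Y_{i,a}$.

Given $(f,Y)$, the remaining labels are independent across machines. So the messages are conditionally independent, and the law of $M_i$ depends only on $(f,Y_i)$.

Compare the true law of $(f,Y,M)$ with the law in which the $M_i$ are drawn independently from their laws given $f$ alone. The relative entropy is $\sum_iI(M_i;Y_i\mid f)\le h\ell/N$. By Pinsker's inequality, the total variation distance is at most $\sqrt{h\ell/N}$.

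On input $Y$, the new protocol publicly draws $f$ and $M$ from the second law. Machine $i$ privately draws its remaining labels from their true law given $(f,Y_i,M_i)$, choosing arbitrarily if that law is undefined. The old protocol then continues from its second exchange.

If $(f,Y,M)$ had the true law, this completion would reproduce the true input distribution, because each message constrains only its sender's labels. So the loss in success probability is at most the total variation distance. Fix the new coins by averaging.

After $R$ steps we have a protocol for depth 0 with no messages. Each listed pair is correct with probability $1/N$, so it succeeds with probability at most $h/N$. ∎

**Proof of Lemma 5.2.** The transcript $\Pi$ has entropy at most $hR(c+1)$. Let $X^j$ and $A^j$ be the labels and affine maps of problem $j$. Let $A=(A^1,\dots,A^g)$, and let $A^{-j}$ omit $A^j$. Then
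$$I(\Pi;X^j\mid A^{-j})\le H(A^j)+I(\Pi;X^j\mid A).$$
Given $A$, the $X^j$ are independent, so the last terms sum to at most $H(\Pi)$. The average of the left side over $j$ is therefore at most
$$I_0=hR(c+1)/g+2(R+1)\log_2N.$$

To solve a single problem $X$, draw a uniform $j$ and the maps $A^{-j}$ publicly, and call these coins $S$. Place $X$ in position $j$. Each machine fills in its off-path labels for the other problems privately. The resulting protocol succeeds with probability at least $2/3$ and has $I(\Pi;X\mid S)\le I_0$.

We use the rejection sampling lemma of Harsha et al. (2007). Let $\pi,\pi'$ be distributions on a finite set with finite relative entropy $D(\pi\|\pi')$. From a sequence of independent samples of $\pi'$, one can select a sample with law exactly $\pi$ whose index has a prefix-free encoding of expected length $O(D(\pi\|\pi')+1)$.

Let $\Pi_t$ be the messages of exchange $t$. Given $(X,S,\Pi_{<t})$, the private coins remain independent, since each past message constrains only its sender's coins. Hence the messages of exchange $t$ are conditionally independent, and machine $i$ knows the conditional law $\pi$ of its own message. Everyone knows its law $\pi'$ given only $(S,\Pi_{<t})$. Moreover,
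$$\mathbb E\,D(\pi\|\pi')\le I(\Pi_t;X\mid S,\Pi_{<t}).$$

Replace each message by its index in a fresh public sequence. By the chain rule, the expected total length is $O(h(I_0+R))$. By Markov's inequality, we can cut or pad all messages to $\ell=O(h(I_0+R))$ bits and keep success probability at least $1/2$.

Lemma 5.1 gives $\ell=\Omega(N/R^3)$, so $I_0+R=\Omega(N/R^4)$. For large $c_1$, the terms $R$ and $2(R+1)\log_2N$ together are less than half of this lower bound. Hence $c+1=\Omega(gN/R^6)$, and the additive 1 is absorbed for large $c_1$. ∎

**Proof of Lemma 5.3.** The *level* of an input client $(i,y,a)$ is the largest $j$ such that $v_j$ is a prefix of $y$. Every machine holds clients of all levels $0,\dots,R$. The input clients adjacent to the hub $(f_0,\dots,f_j)$ are exactly those of level $j$. This proves the first claim.

Suppose a hub $(e_0,\dots,e_j)$ is adjacent to input clients of two different machines $i,i'$. We show by induction on $t\le j$ that both leaves lie below $v_t$ and that $e_t=f_t$. If both lie below $v_t$, then $e_t$ agrees with $f_t$ at $i$ and $i'$, so the two affine maps are equal. If also $t<j$, adjacency puts both leaves below $v_{t+1}$. Thus the hub is $(f_0,\dots,f_j)$, and both clients have level $j$.

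The graph is bipartite. So, at radius 2, a center covers input clients in one of three ways:

1. An input client covers only clients of its own machine or of its own level.
2. A hub $(f_0,\dots,f_j)$ covers only level $j$.
3. Any other hub covers clients of at most one machine.

Suppose $|C|\le R+1<h$. Associate each center of type 1 or 3 with the machine named above, and choose a machine with no associated center. Each center covers at most one level on this machine, so $|C|=R+1$.

The center covering level $R$ there is either an input client $(i,v_R,a)$, for which $a_R=f_R(i)$, or the hub $(f_0,\dots,f_R)$. List $(i,a_R)$ for each client $(i,y,a)\in C$, and $(1,e_j(1))$ for each hub $(e_0,\dots,e_j)\in C$. This is a correct answer. ∎

**Proof of Theorem 1.3(a).** Since $R<\mu$, we have $h\le m$ and $g=\lfloor k/(R+1)\rfloor\ge1$. Let $\nu=(n/z)^{1/R}$, and choose a prime $N\in[\nu/180,\nu/90]$. The space consists of $g$ disjoint copies of the graph and $k-g(R+1)\le R$ isolated points, with distances capped at 3. It has polynomially many points in $n$.

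Given $g$ independent path problems, form $P$ as follows. Each input client has multiplicity $w=\lceil8hz/g\rceil\le9hz/g$. Machine 1 also holds every hub once and every isolated point $2z+1$ times. Machines beyond the first $h$ hold nothing.

The number of hubs is at most $2gN^{2R+2}\le k(n/z)^4\le z$. The number of points is at most
$$(9h^2N^R+3R+1)z\le10h^2N^Rz\le n,$$
because $10(R+2)^2\le90^R$. Machine 1 repeats one of its clients to make the total exactly $n$. Discarding the hubs and applying Lemma 5.3 shows that $L^*\le1$.

Distances are integers, so a successful output covers all but $2z$ points at radius 2. It must contain each isolated point, which leaves at most $g(R+1)$ centers for the copies.

Call a copy *incomplete* if one of its input clients is uncovered. There are $u\le2z/w\le g/(4h)$ incomplete copies. Every complete copy has at least $R+1$ centers, so at most $(R+1)u$ complete copies have more. At least $g-hu\ge3g/4$ copies are therefore complete with exactly $R+1$ centers. By Lemma 5.3, their path problems are solved.

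Suppose the algorithm succeeds within $c$ bits with probability $0.9$. Fix its coins by averaging, and cut every message to at most $c$ bits. Successful executions are unchanged. The coordinator has no input, so its messages can be recomputed from the earlier messages of the first $h$ machines. The expected fraction of solved problems is at least $0.9\cdot\frac34>\frac23$. Lemma 5.2 gives $c=\Omega(gN/R^6)=\Omega(k\nu/R^7)$. ∎

**Proof of Theorem 1.3(b).** Deciding whether sets $A,B\subseteq[N]$ held by two parties intersect, with error at most $0.1$, requires $\Omega(N)$ bits (Kalyanasundaram & Schnitger, 1992).

Take points $a_0,\dots,a_N$ and $b_0,\dots,b_{N+1}$, and $k-1$ isolated points. Set $d(a_j,a_l)=d(a_j,b_l)=1$ for $j\ne l$. All other distances between distinct points are 2, so this is a metric.

Machine 1 holds $a_0$, the $a_j$ with $j\in A$, and the isolated points. Machine 2 holds $b_0$, $b_{N+1}$, and the $b_j$ with $j\in[N]\setminus B$. Every point has multiplicity $2z+1$. For a suitable $N=\Theta(n/z)$, further copies of $a_0$ and $b_0$ bring the two inputs to sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

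If $A\cap B\ne\emptyset$, then $L^*\le1$, and a successful output covers every input location at radius 1. It spends $k-1$ centers on the isolated points. Its last center covers both $b_0$ and $b_{N+1}$, so it is some $a_j$ with $j\in A$. The point $b_j$ must be absent, so $j\in B$.

The parties simulate the algorithm up to its communication bound and check this index with $O(\log N)$ further bits. They report an intersection only if the check passes. This decides intersection with error at most $0.1$, so the bound is $\Omega(N)=\Omega(n/z)$ bits. ∎
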